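\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\pred}{\mathrm{p}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Practical Convergence and Safety for Delayed Newton-Based Extremum Seeking with Bounded Prediction Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Ghaffari and Oliveira on safe Newton-based extremum seeking (SANES) with delayed measurements. As in that theorem, the objective is strongly convex, the quadratic program (QP) generating the update is solvable, the trajectory stays in the admissible set, and the prediction errors obey known bounds after a transient. The control Lyapunov function (CLF) and control barrier function (CBF) constraints of the QP are written in a common form, and one elementary sublevel-set estimate is applied to both. It yields the ultimate bound on the parameter error with the original constant. It also yields forward invariance of the robust safe set for the extremum-seeking center, from any time after which the barrier error bounds hold. While the center is in that set, the dithered parameter is safe. No comparison principle or invariance theorem is needed. A scalar case study with prescribed derivative estimates shows why invariance has to be understood in this sense.
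\end{abstract}

\section{Introduction}

Extremum seeking (ES) optimizes an unknown map by perturbing its input and demodulating its output. Its stability theory goes back to \cite{KW}, the multivariable Newton-based scheme to \cite{GKN}, and predictor-based delay compensation for static maps to \cite{OKT}.

When the search must also respect a constraint, a common tool is a quadratic program (QP) that combines a control Lyapunov function (CLF) with a control barrier function (CBF) \cite{AXGT}. Tightened barrier conditions that absorb disturbances or measurement errors appear in \cite{Jan,DTCRA}, and ES with an unknown barrier is treated in \cite{WKS}. Invariance is usually deduced from such conditions by a scalar comparison principle \cite{KAC} or by Nagumo's theorem, as in the recent work \cite{KDMA} on input delays with prediction errors.

Ghaffari and Oliveira \cite{GO} combined these themes in \emph{safe Newton-based extremum seeking} (SANES), where both the objective and the barrier are unknown and are measured with a delay. Their main result \cite[Theorem~3]{GO} assumes bounds on the prediction errors and concludes practical convergence and forward invariance of a robust safe set. Its proof derives two nonlinear differential inequalities by separate computations and then reads the conclusions off them. For safety, that last step can be completed by a comparison principle. For convergence, it passes through an ultimate bound on the gradient that the differential inequality does not imply (Remark~\ref{rem:gradient}). No other proof of the theorem appears to be available.

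This note replaces both arguments with one, using classical ingredients. Trapping a trajectory in a sublevel set is the standard route to ultimate bounds and input-to-state stability \cite{Son89}, \cite[Section~4.8]{Kha}. Barrier conditions imposed only outside the set to be kept invariant are used in \cite{MS}. The gradient-dominance inequality is due to Polyak \cite{Pol}. Its use for gradient flows with errors by Sontag \cite{Son22} and by Cui, Jiang, and Sontag \cite{CJS} is the closest precedent for the convergence argument below. The few facts needed from this literature are proved in the text, and no result of \cite{GO} is invoked.

Under the hypotheses of \cite{GO} recalled in Section~\ref{sec:problem}, the note makes three contributions.

\begin{enumerate}
\item[\textbf{(a)}] \emph{One estimate for both convergence and safety.}

The CLF and CBF constraints have the same form. After a single integration, each conclusion reduces to checking the sign of the right-hand side of one constraint.

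\item[\textbf{(b)}] \emph{A complete derivation of the stated ultimate bound.}

The objective value is bounded instead of its gradient. This bypasses the unsupported step and gives exactly the constant claimed in \cite{GO}.

\item[\textbf{(c)}] \emph{A precise form of the invariance statement.}

As in the proof in \cite{GO}, invariance concerns the ES center during the time in which the error bounds hold. Examples show that the QP and the error bounds do not allow either qualification to be removed.
\end{enumerate}

Section~\ref{sec:problem} describes the closed loop and the hypotheses. Section~\ref{sec:analysis} contains the whole proof and ends with the theorem. Section~\ref{sec:case} gives the examples, which the proof does not use, and Section~\ref{sec:conclusion} closes the note.

\section{Problem Statement and Assumptions}\label{sec:problem}

\subsection{Definitions and Notation}

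The notation follows \cite{GO}. Norms are Euclidean, and vector inequalities are componentwise. A class-$\mathcal K$ function is a continuous, strictly increasing function on $[0,\infty)$ that vanishes at zero. An extended class-$\mathcal K$ function has the same properties on an interval containing zero. Trajectories are locally absolutely continuous and satisfy their differential equations almost everywhere.

\subsection{Delayed Static Map and Safety Constraint}

The parameter applied to the unknown maps $\ell$ and $h$ is the sum of the ES center $\hat\theta$ and a dither:
\begin{equation}\label{eq:loop}
\theta(t)=\hat\theta(t)+S(t),\qquad \dot{\hat\theta}(t)=u(t),\qquad S_i(t)=a_i\sin(\omega_it).
\end{equation}
Thus $\|\theta-\hat\theta\|\le\|a\|$ and $\theta(0)=\hat\theta(0)$. The available measurements are $y(t)=\ell(\theta(t-D))$ and $z(t)=h(\theta(t-D))$, with a constant delay $D\ge0$.

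\begin{assumption}\label{as:objective}
The set $\Theta\subset\R^n$ is compact and convex. The objective $\ell$ is $C^2$ near $\Theta$ and satisfies $\nabla^2\ell\succeq m_2I$ on $\Theta$ for some $m_2>0$. Its minimizer $\theta^\ast$ over $\Theta$ is an interior point, so that $\nabla\ell(\theta^\ast)=0$.
\end{assumption}

\begin{assumption}\label{as:barrier}
The barrier $h$ is $C^1$ near $\Theta$, with $\|\nabla h\|\le M_{h,1}$ on $\Theta$. The extended class-$\mathcal K$ function $\alpha$ is $C_\alpha$-Lipschitz on its domain $\mathcal I_h$, an interval that contains $h(\Theta)$ and all predicted barrier values.
\end{assumption}

For a design constant $\mu_{\rm cbf}\ge0$, put $h_{\rm r}:=\alpha^{-1}(C_\alpha M_{h,1}\|a\|+\mu_{\rm cbf})\ge0$. The safe set and its robust subset are
\begin{equation}
\Theta_0:=\{x\in\Theta:h(x)\ge0\},\qquad
\Theta_{0,\rm r}:=\{x\in\Theta:h(x)\ge h_{\rm r}\}.
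\end{equation}
Here and below, as in \cite{GO}, the argument of an inverse function is understood to lie in the range of that function.

\subsection{The Delayed SANES Quadratic Program}

Demodulation filters supply estimates $\hat G,\hat H,\hat G_h,\hat H_h$ of $\nabla\ell,\nabla^2\ell,\nabla h,\nabla^2h$ at $\hat\theta(t-D)$. With $\Delta(t):=\hat\theta(t)-\hat\theta(t-D)$, the predictors of \cite{GO} are
\begin{equation}\label{eq:pred}
G^\pred=\hat G+\hat H\Delta,\qquad
h^\pred=z+\hat G_h^\top\Delta,\qquad
G_h^\pred=\hat G_h+\hat H_h\Delta.
\end{equation}
The nominal Newton input is $u^\pred_{\rm esc}=-K\Gamma^\pred G^\pred$, where $K\succ0$ and $\Gamma^\pred$ is a predicted inverse Hessian.

Fix a class-$\mathcal K$ function $\gamma$, a penalty $m>0$, a rate limit $\bar v$, and nonnegative constants $\mu_{\rm clf}$, $\bar U$, $\varepsilon_G$, $\varepsilon_h$, $\varepsilon_{G_h}$. At each time, $(u,\delta)$ minimizes $\frac12\|u-u^\pred_{\rm esc}\|^2+\frac12m\delta^2$ subject to $\delta\ge0$, $-\bar v\le u+\dot S\le\bar v$, and
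\begin{align}
(G^\pred)^\top u+\varepsilon_G\bar U
&\le\mu_{\rm clf}+\delta-\gamma\bigl(\|G^\pred\|^2\bigr),\label{eq:clf}\\
(-G_h^\pred)^\top u+\varepsilon_{G_h}\bar U
&\le\alpha(h^\pred)-\alpha(h_{\rm r})-C_\alpha\bigl(\varepsilon_h+M_{h,1}\|a\|\bigr).\label{eq:cbf}
\end{align}
This is the QP of \cite[Section~4.2]{GO} with its terms rearranged. In particular, substituting the value of $\alpha(h_{\rm r})$ in \eqref{eq:cbf} restores the original margin $C_\alpha\varepsilon_h+\varepsilon_{G_h}\bar U+2C_\alpha M_{h,1}\|a\|+\mu_{\rm cbf}$.

\begin{assumption}\label{as:loop}
The closed-loop trajectory is defined for all $t\ge0$. Along it, the QP is solvable, $\|u\|\le\bar U$, and $\theta,\hat\theta\in\Theta$. After a transient time $t_{\rm tr}\ge0$, the prediction errors satisfy
\begin{gather}
\|\nabla\ell(\hat\theta)-G^\pred\|\le\varepsilon_G,\label{eq:errG}\\
|h(\theta)-h^\pred|\le\varepsilon_h,\qquad
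\|\nabla h(\hat\theta)-G_h^\pred\|\le\varepsilon_{G_h}.\label{eq:errh}
\end{gather}
\end{assumption}

Finally, $\bar\delta$ denotes any constant with $\limsup_{t\to\infty}\delta(t)\le\bar\delta$.

\begin{remark}
These assumptions add nothing to the setting of \cite[Theorem~3]{GO}. The bounds \eqref{eq:errG}--\eqref{eq:errh} are explicit hypotheses of that theorem. So is confinement to the admissible region, which is used there at both $\theta$ and $\hat\theta$. Its other hypotheses, including the third-derivative bounds, the time-scale separation, and $\theta^\ast\in\operatorname{int}(\Theta_0)$, are not needed below.
\end{remark}

\section{Analysis of Delayed Safe Newton-Based ES}\label{sec:analysis}

\subsection{A Common Sublevel-Set Estimate}

The left-hand sides of \eqref{eq:clf} and \eqref{eq:cbf} both have the form $g^\top u+\varepsilon\bar U$, where $g$ approximates a gradient to within $\varepsilon$. One lemma therefore serves for both.

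\begin{lemma}\label{lem:level}
Let $F$ be $C^1$ near $\Theta$, and let $b\in\R$ and $c,\varepsilon,T\ge0$. Suppose that, along the trajectory of Assumption~\ref{as:loop} and for $t\ge T$, a signal $g$ satisfies $\|\nabla F(\hat\theta)-g\|\le\varepsilon$ and
\[
F(\hat\theta)>b\quad\Longrightarrow\quad g^\top u+\varepsilon\bar U\le-c.
\]
Then $F(\hat\theta(t))\le\max\{b,\;F(\hat\theta(T))-c(t-T)\}$ for all $t\ge T$.
\end{lemma}

\begin{proof}
The function $f:=F\circ\hat\theta$ is Lipschitz, and $\dot f=\nabla F(\hat\theta)^\top u\le g^\top u+\varepsilon\bar U$ almost everywhere on $[T,\infty)$. Suppose that $f(t)>b$. Let $s$ be the last time in $[T,t]$ at which $f\le b$, or $s=T$ if there is none. Since $f>b$ on $(s,t]$, integration gives $f(t)\le f(s)-c(t-s)$. Hence $f(s)>b$, which forces $s=T$.
\end{proof}

\subsection{Practical Stability}

Let $L:=\ell-\ell(\theta^\ast)$. For $x\in\Theta$, Taylor's formula on the segment joining $\theta^\ast$ and $x$, expanded once from each end, gives the first two inequalities in
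\begin{equation}\label{eq:sandwich}
\frac{m_2}{2}\|x-\theta^\ast\|^2\le L(x)
\le\nabla\ell(x)^\top(x-\theta^\ast)-\frac{m_2}{2}\|x-\theta^\ast\|^2
\le\frac{\|\nabla\ell(x)\|^2}{2m_2}.
\end{equation}
The third follows by completing the square.

Fix $r>\sqrt{\gamma^{-1}(\mu_{\rm clf}+\bar\delta)}$ and put $b:=(\varepsilon_G+r)^2/(2m_2)$. Because $\gamma(r^2)>\mu_{\rm clf}+\bar\delta$, there are $c>0$ and $T\ge t_{\rm tr}$ such that $\mu_{\rm clf}+\delta(t)-\gamma(r^2)\le-c$ for $t\ge T$. For these times, \eqref{eq:sandwich} and \eqref{eq:errG} give
\[
L(\hat\theta)>b\quad\Longrightarrow\quad
\|\nabla\ell(\hat\theta)\|>\varepsilon_G+r\quad\Longrightarrow\quad
\|G^\pred\|>r,
\]
in which case the right-hand side of \eqref{eq:clf} is at most $-c$. Lemma~\ref{lem:level}, with $(F,g,\varepsilon)=(L,G^\pred,\varepsilon_G)$, shows that $L(\hat\theta(t))\le b$ for all large $t$. By the first inequality in \eqref{eq:sandwich} and $\|\theta-\hat\theta\|\le\|a\|$,
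\begin{equation}\label{eq:eventual}
\|\theta(t)-\theta^\ast\|\le\frac{\varepsilon_G+r}{m_2}+\|a\|\qquad\text{for all large }t.
\end{equation}

\subsection{Robust Safety}

Since $\alpha$ is increasing and Lipschitz, for $\xi,\eta\in\mathcal I_h$ and $d\ge0$,
\begin{equation}\label{eq:alpha}
\xi\le\eta+d\quad\Longrightarrow\quad\alpha(\xi)\le\alpha(\eta)+C_\alpha d.
\end{equation}
Also, $|h(\theta)-h(\hat\theta)|\le M_{h,1}\|a\|$ because $\Theta$ is convex. Suppose that \eqref{eq:errh} holds for $t\ge t_0$ and that $\hat\theta(t_0)\in\Theta_{0,\rm r}$. For these times,
\[
h(\hat\theta)<h_{\rm r}\quad\Longrightarrow\quad
h^\pred<h_{\rm r}+\varepsilon_h+M_{h,1}\|a\|,
\]
in which case the right-hand side of \eqref{eq:cbf} is at most $0$ by \eqref{eq:alpha}. Lemma~\ref{lem:level}, with $(F,g,\varepsilon)=(-h,-G_h^\pred,\varepsilon_{G_h})$ and $(b,c,T)=(-h_{\rm r},0,t_0)$, gives $h(\hat\theta(t))\ge h_{\rm r}$ for all $t\ge t_0$. It follows that $h_{\rm r}\le h(\theta(t))+M_{h,1}\|a\|$, so \eqref{eq:alpha} and the definition of $h_{\rm r}$ give $\alpha(h(\theta(t)))\ge\mu_{\rm cbf}\ge0$.

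This establishes part (ii) of the theorem below. Part (i) follows from \eqref{eq:eventual} by letting $r$ decrease to $\sqrt{\gamma^{-1}(\mu_{\rm clf}+\bar\delta)}$.

\begin{theorem}[{cf.\ \cite[Theorem~3]{GO}}]\label{thm:main}
Let the delayed SANES loop \eqref{eq:loop}, \eqref{eq:pred}--\eqref{eq:cbf} satisfy Assumptions~\ref{as:objective}--\ref{as:loop}.
\begin{enumerate}
\item[\textbf{(i)}] The applied parameter obeys
\[
\limsup_{t\to\infty}\|\theta(t)-\theta^\ast\|
\le\frac{\varepsilon_G+\sqrt{\gamma^{-1}(\mu_{\rm clf}+\bar\delta)}}{m_2}+\|a\|.
\]
\item[\textbf{(ii)}] The set $\Theta_{0,\rm r}$ is forward invariant for the ES center on every interval $[t_0,\infty)$ on which \eqref{eq:errh} holds, and in particular for every $t_0\ge t_{\rm tr}$. More precisely, if $\hat\theta(t_0)\in\Theta_{0,\rm r}$, then
\[
\hat\theta(t)\in\Theta_{0,\rm r},\qquad
\alpha\bigl(h(\theta(t))\bigr)\ge\mu_{\rm cbf},\qquad
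\theta(t)\in\Theta_0\qquad\text{for all }t\ge t_0.
\]
If \eqref{eq:errh} holds along the whole trajectory and $\theta(0)\in\Theta_{0,\rm r}$, these conclusions hold for all $t\ge0$.
\end{enumerate}
\end{theorem}

The delay-free result \cite[Theorem~2]{GO} is the case $D=0$, $\varepsilon_h=0$, and needs no separate argument.

\begin{remark}\label{rem:reading}
The statement in \cite{GO} calls $\Theta_{0,\rm r}$ forward invariant without naming the variable or the starting time. It supposes that the trajectory stays where the error bounds hold, and its proof uses those bounds at every instant to estimate the derivative of $h(\hat\theta)$. Part (ii) is that assertion written out. The wording could also be read as claiming that $\theta$ itself stays in $\Theta_{0,\rm r}$, or that invariance persists through a transient in which \eqref{eq:errh} fails. Neither claim is proved here or in \cite{GO}, and Section~\ref{sec:case} shows that neither follows from the QP and the error bounds. A transient is harmless if $h(\theta(0))\ge h_{\rm r}+M_{h,1}\bar Ut_{\rm tr}$, since the center then cannot leave $\Theta_{0,\rm r}$ by time $t_{\rm tr}$.
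\end{remark}

\begin{remark}\label{rem:gradient}
In \cite[Section~4.3]{GO}, the estimate $\limsup\|\nabla\ell(\hat\theta)\|\le\varepsilon_G+\sqrt{\gamma^{-1}(\mu_{\rm clf}+\bar\delta)}$ is inferred from
\[
\dot L\le-\gamma\bigl(\max\{0,\|\nabla\ell(\hat\theta)\|-\varepsilon_G\}^2\bigr)+\mu_{\rm clf}+\delta.
\]
This inference is not valid in general. Take $\ell(x)=\frac12(x_1^2+4x_2^2)$, $\gamma(\xi)=\xi$, $\mu_{\rm clf}=1$, and $\varepsilon_G=\delta=0$. The stable linear equation $\dot w=2-2(1+3\sin^2t)w$ has a positive, nonconstant periodic solution. Along the curve $\hat\theta=\sqrt w\,[\cos t~~\frac12\sin t]^\top$, one has $L=w/2$ and $\dot L=1-\|\nabla\ell(\hat\theta)\|^2$. Since $\dot w<0$ somewhere in each period, $\limsup\|\nabla\ell(\hat\theta)\|>1$. The bound in part (i) is unaffected because the same constant $m_2$ appears at both ends of \eqref{eq:sandwich}.
\end{remark}

\section{A Case Study: The Scope of Forward Invariance}\label{sec:case}

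The two examples in this section use the predictor \eqref{eq:pred} and the full QP. The derivative estimates are prescribed rather than generated by filters. The examples therefore show what can be deduced from the error bounds, and make no claim about a particular filter tuning.

Let $\Theta=[-2,2]$, $\ell(x)=x^2/2$, $h(x)=1-x$, and $\alpha(\xi)=\gamma(\xi)=\xi$, with $C_\alpha=M_{h,1}=1$. Choose $S(t)=0.01\sin(200t)$ and $D=\pi$, so that $S(t-D)=S(t)$. For $t\le0$, let $\theta=\hat\theta+S$ with $\hat\theta$ constant. Set
\begin{gather*}
K=\Gamma^\pred=\hat H=1,\qquad \hat H_h=0,\qquad \bar U=2,\qquad \bar v=4,\\
\varepsilon_G=\varepsilon_h=\varepsilon_{G_h}=0.01,\qquad \mu_{\rm clf}=0.02,\qquad \mu_{\rm cbf}=0.
\end{gather*}
Then $\theta^\ast=0$, $\Theta_0=[-2,1]$, and $\Theta_{0,\rm r}=[-2,0.99]$. The constraints \eqref{eq:clf}--\eqref{eq:cbf} become
\begin{equation}\label{eq:example}
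G^\pred u\le\delta-(G^\pred)^2,\qquad -G_h^\pred u\le h^\pred-0.05.
\end{equation}
The pair $(u,\delta)=(-G^\pred,0)$ has zero cost and satisfies the first constraint. It therefore solves the QP whenever it satisfies the second and $|G^\pred|\le2$.

First, let the estimates be exact, that is, $\hat G=\hat\theta(t-D)$ and $\hat G_h=-1$. Then $G^\pred=\hat\theta$, $h^\pred=h(\theta)$, and $G_h^\pred=-1$, so all prediction errors vanish. For $u=-\hat\theta$, the second constraint in \eqref{eq:example} reads $S\le0.95$ and always holds. Hence $\dot{\hat\theta}=-\hat\theta$. If $\theta(0)=0.99$, then $\dot\theta(0)=-0.99+2>0$. The dithered parameter leaves $\Theta_{0,\rm r}$ at once, although it remains in $\Theta_0$, as Theorem~\ref{thm:main} guarantees.

Second, let $\theta(0)=0.5$. Hold the estimates at the incorrect values $\hat G=-1$ and $\hat G_h=0$ on $[0,1)$, and make them exact afterward. On $[0,1)$, one has $G^\pred=\hat\theta-1.5$, $G_h^\pred=0$, and $h^\pred\ge0.49$. The nominal input is again feasible, so $\hat\theta(t)=1.5-\e^{-t}$ and $\theta(1)>1.1$. For $t\ge1$, the center obeys $\dot{\hat\theta}=-\hat\theta$ as before. Assumptions~\ref{as:objective}--\ref{as:loop} thus hold with $t_{\rm tr}=1$, and $\theta(0)\in\Theta_{0,\rm r}$, yet both $\hat\theta$ and $\theta$ leave $\Theta_0$ during the transient.

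\section{Conclusion}\label{sec:conclusion}

Under the solvability, admissibility, and prediction-error hypotheses of \cite{GO}, both conclusions of the delayed SANES theorem follow from one sublevel-set estimate. Applied to the strongly convex objective with a positive rate, it gives the ultimate bound with its original constant. Applied to the negative of the barrier with rate zero, it keeps the ES center in the robust safe set and the dithered parameter in the safe set, once the barrier error bounds hold and the center is in the robust set. The proof uses only the two constraints and the error bounds, so it applies unchanged to any other predictor or nominal input for which the same hypotheses are met.

\end{document}
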